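\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{standassumption}{Standing Assumption}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{\LARGE\bf Binding constraints permit acceleration in pseudomonotone
stochastic generalized Nash equilibrium seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
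\maketitle

\begin{abstract}
We study stochastic games with compact convex local sets, affine coupling
constraints under Slater's condition, bounded noise variance, and a Lipschitz
pseudogradient that is only pseudomonotone. The known dimension-free methods
for pseudomonotone problems use $O(\eps^{-2})$ iterations and $O(\eps^{-4})$
samples to reach residual $\eps$. We give a distributed
forward-backward-forward algorithm that converges almost surely to a
variational equilibrium. If the feasible set is full-dimensional and the
constraints bind, in the sense that the pseudogradient has no feasible zero,
it needs only $O(\eps^{-1})$ iterations and $\tilde O(\eps^{-2})$ samples,
together with $\tilde O(\eps^{-3/2})$ network-wide sums. The first two orders
are optimal even for monotone games. We also prove a lower bound for all
randomized algorithms. When noise dominates, it determines the sample
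complexity up to logarithms, as a function of how strongly the constraints
bind.
\end{abstract}

\section{Introduction}

In a stochastic generalized Nash equilibrium problem (SGNEP), several agents
minimize expected costs while sharing limited resources. Distributed solvers
usually attach multipliers to the shared constraints and apply a splitting
method to the resulting primal-dual operator \cite{yi,franci}. Along these
lines, Cui, Franci, Grammatico, Shanbhag and Staudigl \cite{source} proved
almost sure convergence of a relaxed inertial stochastic
forward-backward-forward (RISFBF) algorithm in monotone games. Their
motivation was acceleration, and they asked for rates and for ways of
weakening monotonicity. Rates in monotone settings followed in \cite{cui2}.

The classical weakening is pseudomonotonicity, which covers, for instance,
fractional objectives \cite{kannan}. It raises two difficulties. First, the
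property is lost when multipliers are introduced. Section~\ref{sec:ex} gives a
two-player pseudomonotone game whose equilibrium is unstable for RISFBF.

The second difficulty is speed, and it is present even for a central solver.
For monotone operators, anchoring reaches residual $\eps$ in about $\eps^{-1}$
iterations \cite{diak,yoon}, and about $\eps^{-2}$ samples suffice
\cite{chenluo,alacaoglu,ji,leekim}. For pseudomonotone operators, the best
dimension-free bounds known to us are $O(\eps^{-2})$ iterations \cite{dang}
and, up to logarithms, $O(\eps^{-4})$ samples \cite{iusem,bot,kotsalis}.
Better rates have required strong pseudomonotonicity or sharpness
\cite{kannan}, or a polynomial dependence on the dimension \cite{anag}.

We show that one number governs this gap: the smallest norm $\chi$ of the
pseudogradient on the feasible set. It is positive unless some feasible
profile is already stationary for all agents with the constraints removed.
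Thus $\chi>0$ describes the games in which resources are scarce. Let $\ell$
be the Lipschitz constant, $R$ the diameter and $\sigma^2$ the variance. Under
the assumptions of Section~\ref{sec:setup}, which include a full-dimensional
feasible set, we prove the following.
\begin{itemize}
\item A distributed algorithm that does not know $\chi$ converges almost
surely to a variational equilibrium. If $\chi>0$, the residual of its outputs
after $k$ iterations is almost surely $o(1/k)$, and it has drawn
$\tilde O(k^2)$ samples (Theorem~\ref{th:as}).
\item For known $\chi\in[\eps,\ell R]$, residual $\eps$ is reached with
probability $3/4$ in $O(\ell^2R^2/(\chi\eps))$ iterations
(Theorem~\ref{th:finite}). If also $\sigma^2\ge\chi\eps$, the optimal number
of samples is
\[
\tilde\Theta\Big(\frac{\sigma^2}{\eps^2}\cdot\frac{\ell^2R^2}{\chi^2}\Big)
\]
(Theorems~\ref{th:finite} and~\ref{th:lower}).
\item Without a lower bound on $\chi$, the known orders $\eps^{-2}$ and
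$\eps^{-4}$ cannot be improved beyond logarithms (Theorem~\ref{th:lower}).
\end{itemize}

The reason is Lemma~\ref{lem:key}: when $\chi>0$, the local violation of
monotonicity at a point is at most proportional to the residual there. The
weak regularization used by accelerated methods is therefore enough to repair
it. The lemma integrates a classical fact, namely that the Jacobian of a
pseudomonotone map $F$ is positive semidefinite on $F(x)^\perp$ \cite{ksc}.
The analyses in \cite{dang,iusem,bot,kotsalis} use pseudomonotonicity through
the Minty inequality at a solution. That inequality alone cannot give our
rates (Remark~\ref{rem:minty}).

The components of the algorithm are known: Tseng's step \cite{tseng} in an
inexact form \cite{solodov}, Halpern's anchor \cite{halpern}, geometrically
increasing regularization \cite{allenzhu,chenluo}, and an accelerated inner
loop \cite{nesterov,tseng08} used as in sliding methods \cite{sliding}. The
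lower bound applies the random masking of \cite{arjevani} to a new family of
pseudomonotone operators.

\subsection{Basic Notation}
Norms of vectors are Euclidean and norms of matrices are spectral. For a
closed convex set $C$, $\Pi_C$ is the projection and $\mathrm N_C$ is the
normal cone, which is empty outside $C$. The positive part $(\cdot)_+$ acts
componentwise, and $\col$ stacks vectors. A tilde on $O$ or $\Theta$ hides
logarithmic factors. We make no attempt to optimize absolute constants.

\section{Mathematical Setup}\label{sec:setup}

\subsection{Pseudomonotone generalized Nash games}
Agent $i\in\{1,\dots,N\}$ selects $u_i\in\U_i\subset\R^{d_i}$ and pays
$f_i(u)$, which is differentiable in $u_i$. With $\U=\prod_i\U_i$,
$D=[D_1|\cdots|D_N]\ne0$ and $b=\sum_ib_i\in\R^m$, the feasible set is
\[
\C=\{u\in\U\mid Du\le b\}.
\]
This is the model of \cite{source} with indicator functions as the nonsmooth
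local costs. The pseudogradient is $F(u)=\col(\nabla_{u_i}f_i(u))_i$.

\begin{standassumption}
Each $\U_i$ is compact and convex with nonempty interior, and $\U$ has
diameter at most $R$. There are $\bar u\in\U$ and $\bar s>0$ with
$D\bar u\le b-\bar s\mathbf 1$. \hfill$\square$
\end{standassumption}

In particular, $\C$ has nonempty interior.

\begin{standassumption}
$F$ is $\ell$-Lipschitz on $\U$ and pseudomonotone on $\C$: for $x,y\in\C$,
\[
\inner{F(y),x-y}\ge0\ \Longrightarrow\ \inner{F(x),x-y}\ge0.
\]
\end{standassumption}

A \emph{variational equilibrium} (v-GNE) is a point $u^*$ with
$0\in F(u^*)+\mathrm N_\C(u^*)$. One exists by compactness \cite{facchinei},
and each satisfies the Minty inequality
\begin{equation}\label{eq:minty}
\inner{F(x),x-u^*}\ge0\qquad\forall x\in\C.
\end{equation}
By \eqref{eq:minty}, $f_i$ is nondecreasing along every feasible unilateral
deviation from $u^*$. Hence a v-GNE is a generalized Nash equilibrium, and we
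need not assume that the costs are convex.

We extend $F$ to the whole space by $F(u)=F(\Pi_\U u)$, and fix
\[
\gamma=\tfrac1{32\ell},\quad G\ge\max_\U\norm F+\ell R,\quad
\Gamma\ge\max\big\{1,\tfrac{2\norm DR}{\bar s}\big\}.
\]
Accuracy is measured by the natural residual
\[
\res(u)=\gamma^{-1}\norm{u-\Pi_\C(u-\gamma F(u))}.
\]
It vanishes exactly at the v-GNE, is $3/\gamma$-Lipschitz, and satisfies
$\dist(u,\C)\le\gamma\res(u)$. Consequently,
\begin{equation}\label{eq:resU}
\res(\Pi_\U u)\le4\res(u).
\end{equation}
The \emph{binding margin} of the game is
\[
\chi=\min_{u\in\C}\norm{F(u)}.
\]

\subsection{Distributed information}
Agent $i$ holds $\U_i$, $D_i$, $b_i$ and the common parameters of the
algorithm. As in \cite{source}, it receives the decisions that enter its own
cost. The agents communicate over a fixed connected undirected graph. The only
collective operation we use is an \emph{aggregation}, in which all agents learn
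the sum of $N$ locally held vectors of $\R^m$. It takes one pass up and down a
spanning tree, that is, at most twice the graph diameter in rounds of
communication between neighbors.

\subsection{Stochastic feedback}
The costs are expectations, $f_i(u)=\Ex[\hat f_i(u,\xi)]$, and agent $i$
observes block $i$ of $\hat F(u,\xi)=\col(\nabla_{u_i}\hat f_i(u,\xi))_i$.
Arguments outside $\U$ are first projected onto $\U$. One evaluation of
$\hat F$ with a fresh independent $\xi$ is a \emph{sample}.

\begin{standassumption}
For all $u\in\U$, $\Ex\hat F(u,\xi)=F(u)$ and
$\Ex\norm{\hat F(u,\xi)-F(u)}^2\le\sigma^2$. \hfill$\square$
\end{standassumption}

\section{A distributed algorithm}

\begin{algorithm}[t]
\caption{Block with anchor $a$ and parameters $\beta,T,\tau$}\label{alg}
Set $X_0=a$, $S=1+\lfloor\sigma^2/(\ell\tau)^2\rfloor$ and
$t=\lceil\Gamma(10+G/(\ell\tau))\rceil$.

Iteration $k=0,\dots,T-1$, agent $i$:

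(1) Relax toward the anchor: $Z_{i,k}=(1-\beta)X_{i,k}+\beta a_i$. Let
$\A_{i,k}$ be the mean of $S$ samples of $\hat F_i$ at $Z_k$, and put
$q_i=Z_{i,k}-\gamma\A_{i,k}$.

(2) Start from $\lambda_0=c_0=0$. For $j=1,\dots,t$, with
$\theta_j=2/(j+1)$, use one aggregation to compute
\begin{align*}
\hat\lambda_j&=(1-\theta_j)\lambda_{j-1}+\theta_j(c_{j-1})_+,\\
u_i^j&=\Pi_{\U_i}(q_i-D_i^\top\hat\lambda_j),\\
c_j&=c_{j-1}+\tfrac{j}{2\norm D^2}(Du^j-b),\\
\lambda_j&=(1-\theta_j)\lambda_{j-1}+\theta_j(c_j)_+ .
\end{align*}
Put $Y_{i,k}=\sum_j\frac{2j}{t(t+1)}u_i^j$ and
$\tilde Y_{i,k}=\Pi_{\U_i}(q_i-D_i^\top\lambda_t)$.

(3) Let $\B_{i,k}$ be the mean of $S$ new samples of $\hat F_i$ at $Y_k$, and
set $X_{i,k+1}=\tilde Y_{i,k}+\gamma(\A_{i,k}-\B_{i,k})$.

Output $X_T$.
\end{algorithm}

Algorithm~\ref{alg} is the basic unit of the method. Steps (1) and (3) form an
anchored forward-backward-forward iteration. Step (2) approximates the
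projection onto $\C$ by an inertial dual ascent, and draws no samples.

A \emph{sweep} of depth $n\ge1$ and tolerance $\eta>0$ consists of $n$ blocks
$l=0,\dots,n-1$. Each is anchored at the output of its predecessor, and
\begin{equation}\label{eq:par}
\beta_l=2^{l-n-16},\quad T_l=\frac{2l+12}{\beta_l},\quad
\tau_l^2=\frac{4^{-l}\eta^2}{2^{19}n^5T_l}.
\end{equation}

\begin{theorem}\label{th:as}
Let $u^{(0)}\in\U$, and let $u^{(n)}$ be the output of a sweep of depth $n$ and
tolerance $R/n$ started at $u^{(n-1)}$. Then $u^{(n)}$ converges almost surely
to a v-GNE. Computing it takes $k_n=\Theta(2^n)$ iterations,
$\tilde O(k_n^2)$ samples and $\tilde O(k_n^{3/2})$ aggregations in total. If
$\chi>0$, then
\[
\res(u^{(n)})=o(1/k_n)\quad\text{almost surely.}
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:conv}.
\end{proof}

For the non-asymptotic statements, fix $0<\eps\le\ell R$ and $\chi_0\ge0$, and
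put
\[
h=\min\{\max\{\chi_0,\eps\},\ \ell R\}.
\]

\begin{theorem}\label{th:finite}
Suppose it is known that $\chi\ge\chi_0$. A predetermined sequence of blocks,
with a randomly selected output, returns $u$ such that $\res(u)\le\eps$ with
probability at least $3/4$. It uses
\begin{align*}
&O\Big(\frac{\ell^2R^2}{h\eps}\Big)&&\text{iterations},\\
&\tilde O\Big(\frac{\ell^2R^2}{h^2}\Big(\frac h\eps+\frac{\sigma^2}{\eps^2}\Big)\Big)
&&\text{samples},\\
&\tilde O\Big(\frac{\Gamma G\,\ell^2R^2}{(h\eps)^{3/2}}\Big)&&\text{aggregations}.
\end{align*}
Only absolute constants and powers of $\log(2h/\eps)$ are hidden.
\end{theorem}
\begin{proof}
See Section~\ref{sec:conv}.
\end{proof}

\begin{theorem}\label{th:lower}
Consider any randomized, possibly centralized, algorithm that accesses the
costs only through at most $Q$ samples. Suppose that it returns $u$ with
$\res(u)\le\eps$ with probability at least $3/4$ on every game, of any
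dimension, that satisfies the Standing Assumptions with constants
$\ell,R,\sigma$ and has $\chi\ge\chi_0$. Then, for an absolute $c>0$,
\[
Q\ge\frac{c}{\log^6(2\ell R/h)}\cdot\frac{\ell^2R^2}{h^2}
\Big(1+\frac{\sigma^2}{\eps^2}\Big).
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:lower}.
\end{proof}

The two sample bounds agree up to logarithms when $\sigma^2\ge h\eps$. For
$\chi_0\le\eps$ they agree for every $\sigma\ge0$.

\begin{remark}\label{rem:mono}
A positive margin gives no sharpness or error bound. Any monotone game acquires
one if we add an independent agent with a linear cost on an interval. In
particular, the order $1/\eps$ in Theorem~\ref{th:finite} is the best possible
for deterministic first-order methods, by the bound of \cite{ouyang} for
bilinear saddle problems.
\end{remark}

\begin{remark}\label{rem:minty}
Adding such an agent also preserves \eqref{eq:minty}, although in general it
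destroys pseudomonotonicity. Apply this to the games of
Theorem~\ref{th:lower} with $\chi_0=0$. It follows that under
\eqref{eq:minty} alone, about $\eps^{-4}$ samples remain necessary when
$\sigma>0$, however large the margin is. So pseudomonotonicity is
polynomially easier than the Minty condition when the constraints bind.
\end{remark}

\section{An example}\label{sec:ex}

Let $f_1=f_2=-u_1u_2$ on $[\frac12,2]^2$, with the shared constraint
$u_1+u_2\le2$ and $b_1=b_2=1$. Then $F(u)=-(u_2,u_1)$ is a positive multiple of
the gradient of the convex function $-\log u_1-\log u_2$. It is therefore
pseudomonotone. The only v-GNE is $(1,1)$, its multiplier is $1$, and $\chi>0$.
Theorem~\ref{th:as} gives the rate $o(1/k)$.

Now run noise-free RISFBF \cite{source} with constant inertia $\alpha\ge0$ and
relaxation $\rho>0$. Let both agents use a primal step $\gamma_p>0$ and a dual
step $\gamma_d\in(0,\frac12]$. On states where the two agents agree, the
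Laplacian terms vanish. Near the equilibrium the projections are inactive, and
the scaled primal-dual operator has Jacobian
\[
\begin{bmatrix}-\gamma_p&\gamma_p\\-\gamma_d&0\end{bmatrix}.
\]
One eigenvalue $z$ has $\operatorname{Re}z\le-\gamma_p/2$. Since
$z-z^2=(1+\gamma_p)z+\gamma_p\gamma_d$ has negative real part,
$\mu=1-\rho(z-z^2)$ satisfies $|\mu|>1$. The corresponding modes of RISFBF are
the roots of
\[
x^2=\mu\big((1+\alpha)x-\alpha\big).
\]
On $|x|=1$ the right side has the larger modulus. By Rouch\'e's theorem, one
root lies outside the closed unit disk. No choice of $\alpha$ and $\rho$ makes
the equilibrium stable.

\section{Analysis}

\subsection{Preparatory facts}
Write $\T=\gamma F+\mathrm N_\C$. Whenever $r_0$ appears, we assume that
$\chi>0$ and that $r_0$ is a fixed number in $(0,\chi/(2\ell)]$.

\begin{lemma}[Hidden monotonicity]\label{lem:key}
Let $x,y\in\C$, $w\in\T(y)$ and $v=x-y$. If $\norm v\le r_0$, then
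\begin{equation}\label{eq:key}
\gamma\inner{F(x),v}\ge\inner{w,v}-\frac{2\norm w}{r_0}\norm v^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $p$ be an interior point of $\C$, and let $z$ be so small that the closed
ball of radius $\norm z$ around $p$ lies in $\C$. Put $e=F(p)/\norm{F(p)}$,
$\alpha=\inner{e,z}$ and $z'=z-\alpha e$. Then $p+z'\in\C$ and
$\inner{F(p),z'}=0$. Pseudomonotonicity gives
$\inner{F(p+z')-F(p),z'}\ge0$. Therefore
\begin{align*}
&\inner{F(p+z)-F(p),z}\\
&\quad\ge\alpha\inner{F(p+z)-F(p),e}\\
&\qquad+\inner{F(p+z)-F(p+z'),z'}\\
&\quad\ge-2\ell|\alpha|\norm z\ \ge\ -|\inner{F(p),z}|\,\norm z/r_0 .
\end{align*}
Suppose first that $x,y$ are interior points. Let
$\varphi(s)=\inner{F(y+sv),v}$ and $c=\norm v/r_0\le1$. The function $\varphi$
is Lipschitz. Taking for $z$ small positive multiples of $v$ shows that
$\varphi'\ge-c|\varphi|$ almost everywhere. Comparison with the solution of
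$\psi'=-c|\psi|$ yields
\begin{equation}\label{eq:gron}
\varphi(1)\ge\min\{\exp(-c)\varphi(0),\ \exp(c)\varphi(0)\}.
\end{equation}
By continuity, \eqref{eq:gron} also holds when $x$ or $y$ is a boundary point.
Its right side increases with $\varphi(0)$, and
$\gamma\varphi(0)\ge\inner{w,v}$ because $w-\gamma F(y)\in\mathrm N_\C(y)$.
Hence
\[
\gamma\varphi(1)\ge\inner{w,v}-(\exp(c)-1)|\inner{w,v}|,
\]
and $\exp(c)-1\le2c$.
\end{proof}

For $\beta>0$ define the continuous merit function
\[
\M_\beta(a)=\min\{\norm w+\beta\norm{a-y}\mid y\in\C,\ w\in\T(y)\}.
\]
If $w\in\T(y)$, then $y=\Pi_\C(y-\gamma F(y)+w)$, so $\gamma\res(y)\le\norm w$.
Thus
\begin{equation}\label{eq:resM}
\gamma\res(a)\le3\M_\beta(a)/\beta\qquad(0<\beta\le1).
\end{equation}

We use the following fact twice. Let $\beta\ge0$ and $\dist(a,\C)<\varrho$.
Then there are $y\in\C$ and $\nu\ge\beta$ such that
\begin{equation}\label{eq:ball}
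\begin{gathered}
\nu(a-y)\in\T(y),\qquad\norm{a-y}\le\varrho,\\
\nu=\beta\ \text{ if }\ \norm{a-y}<\varrho .
\end{gathered}
\end{equation}
To see this, solve the variational inequality for $\gamma F+\beta(\cdot-a)$ on
the intersection of $\C$ with the closed ball of radius $\varrho$ around $a$.
The normal cones add, because the open ball meets $\C$.

\begin{lemma}\label{lem:prox}
If $\mu:=\M_\beta(a)\le\beta r_0/16$, there is $y\in\C$ with
$w=\beta(a-y)\in\T(y)$ and $\norm w\le\mu+8\mu^2/(\beta r_0)$.
\end{lemma}
\begin{proof}
If $\mu=0$, take $y=a$. Otherwise let $(y',w')$ attain $\mu$, and apply
\eqref{eq:ball} with $\varrho=3\mu/\beta$. Put $s=\norm{y-a}$,
$s'=\norm{y'-a}\le\mu/\beta$ and $\delta=\norm{y-y'}\le4\mu/\beta\le r_0$. We
claim that $\beta s\le\mu(1+2\delta/r_0)$. This is clear if $s\le s'$.
Otherwise $\delta>0$ and
\[
\inner{y-a,y-y'}=\tfrac12(s^2-s'^2+\delta^2)\ge\delta(s-s').
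\]
By \eqref{eq:ball} and Lemma~\ref{lem:key},
\begin{align*}
\nu\inner{y-a,y-y'}&\le-\gamma\inner{F(y),y-y'}\\
&\le\norm{w'}\,\delta\,(1+2\delta/r_0).
\end{align*}
So $\beta(s-s')\le\norm{w'}(1+2\delta/r_0)$, which proves the claim. It
follows that $\beta s\le\mu+8\mu^2/(\beta r_0)<3\mu$. Hence $s<\varrho$ and
$\nu=\beta$.
\end{proof}

The next lemma describes step (2). Its proof is the usual estimate-sequence
argument \cite{nesterov,tseng08}.

\begin{lemma}\label{lem:proj}
Let $\omega=\Gamma/t$, $e=\dist(Y,\C)$ and $P=\Pi_\C q$. For all $y\in\C$,
\begin{gather}
\norm{Y-\tilde Y}^2+2\inner{q-\tilde Y,y-Y}+e^2/\omega^2\le0,\label{eq:P1}\\
\norm{Y-P}^2+\norm{\tilde Y-P}^2\le\omega^2\dist(q,\C)^2.\label{eq:P2}
\end{gather}
\end{lemma}
\begin{proof}
Let $\mathcal L(u,\lambda)=\frac12\norm{u-q}^2+\inner{\lambda,Du-b}$ and
$g=\min_{u\in\U}\mathcal L(u,\cdot)$. The concave function $g$ has a
$\norm D^2$-Lipschitz gradient, and $\mathcal L(u^j,\cdot)$ is its tangent at
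$\hat\lambda_j$. Put $\alpha_j=j/(2\norm D^2)$, $A_j=\sum_{i\le j}\alpha_i$ and
\[
\psi_j(\lambda)=\sum\nolimits_{i\le j}\alpha_i\mathcal L(u^i,\lambda)-\tfrac12\norm\lambda^2 .
\]
The maximizer of $\psi_j$ over $\lambda\ge0$ is $v_j=(c_j)_+$. We show by
induction that $\psi_j(v_j)\le A_jg(\lambda_j)$, the case $j=0$ being trivial.
Strong concavity and $\theta_j=\alpha_j/A_j$ give
\begin{align*}
\psi_j(v_j)&\le A_{j-1}g(\lambda_{j-1})+\alpha_j\mathcal L(u^j,v_j)
-\tfrac12\norm{v_j-v_{j-1}}^2\\
&\le A_j\mathcal L(u^j,\lambda_j)-\norm{\lambda_j-\hat\lambda_j}^2/(2\theta_j^2).
\end{align*}
This is at most $A_jg(\lambda_j)$, since $A_j\theta_j^2\norm D^2\le1$.

By convexity of $\mathcal L$ in $u$, we conclude that
\[
2g(\lambda_t)\ge\norm{Y-q}^2+A_t\norm{(DY-b)_+}^2 .
\]
Moving from $Y$ toward $\bar u$ shows that
$e\le(R/\bar s)\norm{(DY-b)_+}$, so the last term is at least $e^2/\omega^2$.
For $y\in\C$ we also have
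$\norm{y-q}^2\ge2\mathcal L(y,\lambda_t)\ge2g(\lambda_t)+\norm{y-\tilde Y}^2$.
Hence
\[
\norm{Y-q}^2+\norm{y-\tilde Y}^2+e^2/\omega^2\le\norm{y-q}^2,
\]
which is \eqref{eq:P1} after expansion. Now take $y=P$. Since
$q-P\in\mathrm N_\C(P)$,
\[
\norm{Y-q}^2\ge\norm{Y-P}^2+\norm{P-q}^2-2e\norm{P-q}.
\]
The bound $2e\norm{P-q}-e^2/\omega^2\le\omega^2\norm{P-q}^2$ gives
\eqref{eq:P2}.
\end{proof}

\subsection{Convergence analysis}\label{sec:conv}
Lemmas~\ref{lem:rec}--\ref{lem:sweep} concern a block or a sweep with a
deterministic starting point. We later apply them conditionally on the past.
Let $\Ex_k$ be the expectation given everything before iteration $k$. Define
\begin{gather*}
W_k'=\A_k-F(Z_k),\qquad W_k=\B_k-F(Y_k),\\
\bar Y_k=\Pi_\C Y_k,\qquad s_k=\norm{Z_k-\bar Y_k},\\
M_k(y)=-2\gamma\inner{W_k,Z_k-y},\\
\zeta_k=\gamma^2\big(16\omega^2G^2+7\norm{W_k'}^2+38\norm{W_k}^2\big).
\end{gather*}
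The choices of $S$ and $t$ give $\omega\le1/10$, $\omega G\le\ell\tau$ and
$\sigma^2/S\le\ell^2\tau^2$. Therefore
\begin{equation}\label{eq:noise}
\begin{gathered}
\Ex_k\zeta_k\le\tau^2,\qquad\Ex_kM_k(y)=0,\\
\Ex_kM_k(y)^2\le\tfrac14\tau^2\norm{Z_k-y}^2 .
\end{gathered}
\end{equation}

\begin{lemma}[One-step recursion]\label{lem:rec}
For every $y\in\C$,
\begin{multline}\label{eq:rec}
\norm{X_{k+1}-y}^2\le\norm{Z_k-y}^2-\tfrac12s_k^2\\
-2\gamma\inner{F(\bar Y_k),\bar Y_k-y}+M_k(y)+\zeta_k .
\end{multline}
Moreover,
\begin{equation}\label{eq:resZ}
\gamma^2\res(Z_k)^2\le4s_k^2+\zeta_k .
\end{equation}
If $w\in\T(y)$ and $\norm{Z_k-y}\le r_0/2$, then
\begin{multline}\label{eq:loc}
\norm{X_{k+1}-y}^2\le\norm{Z_k-y}^2-\tfrac14s_k^2-2\inner{w,\bar Y_k-y}\\
+\tfrac{4\norm w}{r_0}\norm{\bar Y_k-y}^2+M_k(y)+\zeta_k .
\end{multline}
\end{lemma}
\begin{proof}
Drop the index $k$ and write $X^+=X_{k+1}$. Since
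$Z-X^+=q-\tilde Y+\gamma\B$,
\begin{multline*}
\norm{X^+-y}^2=\norm{Z-y}^2-\norm{Z-Y}^2+\norm{X^+-Y}^2\\
+2\inner{q-\tilde Y,y-Y}-2\gamma\inner{\B,Y-y}.
\end{multline*}
We bound the fourth term by \eqref{eq:P1}. For the third and fifth,
\begin{align*}
\norm{X^+-Y}^2&\le2\norm{Y-\tilde Y}^2+6\gamma^2\ell^2\norm{Z-Y}^2\\
&\quad+6\gamma^2(\norm{W'}^2+\norm W^2),\\
-2\gamma\inner{\B,Y-y}&\le-2\gamma\inner{F(\bar Y),\bar Y-y}+2\gamma Ge+M(y)\\
&\quad+\tfrac1{32}\norm{Z-Y}^2+32\gamma^2\norm W^2 .
\end{align*}
Here $2\gamma Ge-e^2/\omega^2\le\gamma^2G^2\omega^2$. The total coefficient of
$\norm{Z-Y}^2$ is at most $-0.96$, and $\norm{Z-Y}^2\ge\frac34s^2-3e^2$. Since
$\dist(q,\C)\le s+\gamma G+\gamma\norm{W'}$, \eqref{eq:P2} gives
\[
\norm{Y-\tilde Y}^2+3e^2\le15\omega^2(s^2+\gamma^2G^2+\gamma^2\norm{W'}^2).
\]
Adding these bounds leaves the coefficient $-0.72+15\omega^2\le-\frac12$ on
$s^2$, and proves \eqref{eq:rec}.

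Next, $\norm{\bar Y-P}\le\norm{Y-P}$, so
\begin{align*}
\gamma\res(Z)&\le s+\norm{Y-P}+\gamma\norm{W'}\\
&\le1.1s+\omega\gamma G+1.1\gamma\norm{W'}.
\end{align*}
Squaring gives \eqref{eq:resZ}.

If $\norm{\bar Y-y}\le r_0$, then \eqref{eq:loc} follows from \eqref{eq:rec} and
\eqref{eq:key}. Otherwise $\norm{\bar Y-y}\le2s$, and Lipschitz continuity gives
\begin{align*}
2\gamma\inner{F(\bar Y),\bar Y-y}&\ge2\inner{w,\bar Y-y}-\tfrac1{16}\norm{\bar Y-y}^2\\
&\ge2\inner{w,\bar Y-y}-\tfrac14s^2,
\end{align*}
so \eqref{eq:loc} holds again.
\end{proof}

There are two regimes. If the merit of the anchor is large, the block moves a
definite amount toward every equilibrium. If it is small, the block tracks the
regularized solution supplied by Lemma~\ref{lem:prox}.

\begin{lemma}[Progress]\label{lem:prog}
Let $1/\beta$ be an integer in $[2,T]$. Put
$\Delta_k=\norm{X_k-a}^2+s_k^2$ and
$\Sigma=\beta\sum_{k=T-1/\beta}^{T-1}\Ex\Delta_k$. For every v-GNE $u^*$,
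\begin{equation}\label{eq:fejer}
\Ex\norm{X_T-u^*}^2\le\norm{a-u^*}^2+T\tau^2-\Sigma/8 .
\end{equation}
If in addition $0<\varrho\le r_0/4$, $\tau^2\le\beta\varrho^2$ and
$\M_\beta(a)>13\beta\varrho$, then $\Sigma\ge\varrho^2/4$.
\end{lemma}
\begin{proof}
Let $E_k=\Ex\norm{X_k-u^*}^2$. Expand $\norm{Z_k-u^*}^2$ as the squared norm of
a convex combination, and use \eqref{eq:minty} and \eqref{eq:rec}. This gives
\[
E_{k+1}\le(1-\beta)E_k+\beta E_0-\tfrac\beta2\Ex\Delta_k+\tau^2 .
\]
Iterating, with $(1-\beta)^{1/\beta}\ge1/4$, proves \eqref{eq:fejer}.

For the second claim, note that $\norm{\bar Y_k-a}^2\le2\Delta_k$. This settles
the case $\dist(a,\C)\ge\varrho$. Otherwise take $y,\nu$ from \eqref{eq:ball}.
Since $(\nu+\beta)\varrho\ge\M_\beta(a)$, we have $\nu>12\beta$, and hence
$\norm{a-y}=\varrho$. For $w=\nu(a-y)$,
\[
2\inner{w,\bar Y_k-y}=\nu\big(\varrho^2+\norm{\bar Y_k-y}^2-\norm{\bar Y_k-a}^2\big),
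\]
and $4\norm w/r_0\le\nu$. Let $\Psi_k=\min\{\norm{X_k-y}^2,4\varrho^2\}$. We
claim that
\begin{equation}\label{eq:trunc}
\Ex_k\Psi_{k+1}\le\Psi_k+2\beta\varrho^2-\nu(\varrho^2-2\Ex_k\Delta_k).
\end{equation}
If $\norm{X_k-y}\le2\varrho$, then $\norm{Z_k-y}\le r_0/2$ and
$\norm{Z_k-y}^2\le\Psi_k+\beta\varrho^2$, so \eqref{eq:trunc} follows from
\eqref{eq:loc}. If not, then $\Psi_k=4\varrho^2\ge\Psi_{k+1}$ and
$\Delta_k\ge\varrho^2$, so \eqref{eq:trunc} is immediate.

Summing \eqref{eq:trunc} over the last $1/\beta$ iterations gives
$(\nu/\beta)(\varrho^2-2\Sigma)\le6\varrho^2$. As $\nu>12\beta$, we obtain
$\Sigma\ge\varrho^2/4$.
\end{proof}

\begin{lemma}[Tracking]\label{lem:track}
Let $0<\beta\le1/8$, $0<\theta\le1$ and $0<\varrho\le r_0/32$. Suppose that
$w=\beta(a-y)\in\T(y)$ and $\norm{a-y}\le\varrho$. With probability at least
$1-12T\tau^2/(\theta^4\varrho^2)$,
\[
\norm{X_T-y}^2\le\big((1-\beta)^T+8\beta+\theta^2\big)\varrho^2 .
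\]
\end{lemma}
\begin{proof}
Let $V_k=\norm{X_k-y}^2$. Let $k^*$ be the first index with
$V_k>4\varrho^2$, or $T$ if there is none. For $k<k^*$ we have
$\norm{Z_k-y}\le2\varrho$, so \eqref{eq:loc} applies. From
$Z_k-y=(1-\beta)(X_k-y)+w$ we get
\[
\norm{Z_k-y}^2-2\inner{w,Z_k-y}=(1-\beta)^2V_k-\norm w^2 .
\]
Also $-2\inner{w,\bar Y_k-Z_k}\le\frac18s_k^2+8\norm w^2$. Since
$4\norm w/r_0\le\beta/8$,
\[
\tfrac{4\norm w}{r_0}\norm{\bar Y_k-y}^2\le
\tfrac18s_k^2+\tfrac\beta2\big((1-\beta)^2V_k+\norm w^2\big).
\]
Therefore, for $k<k^*$,
\[
V_{k+1}\le(1-\beta)V_k+8\beta^2\varrho^2+M_k(y)+\zeta_k .
\]
By \eqref{eq:noise} and the inequalities of Markov and Doob, with the stated
probability we have both
\[
\sum_{k<T}\zeta_k\le\frac{\theta^2\varrho^2}3,\qquad
\max_{k\le k^*}\Big|\sum_{j<k}M_j(y)\Big|\le\frac{\theta^2\varrho^2}3 .
\]
On this event, summation by parts bounds
$\sum_{j<k}(1-\beta)^{k-1-j}M_j(y)$ by $2\theta^2\varrho^2/3$. Thus, for all
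$k\le k^*$,
\[
V_k\le\big((1-\beta)^k+8\beta+\theta^2\big)\varrho^2\le3\varrho^2 .
\]
This forces $k^*=T$.
\end{proof}

\begin{lemma}[One sweep]\label{lem:sweep}
Let $0<\eta\le r\le\chi/(512\ell)$, and let $a^+$ be the output of a sweep of
depth $n$ and tolerance $\eta$ started at $a$. Call $a$ \emph{good} if
$\M_{\beta_0}(a)\le\beta_0r$, and \emph{bad} otherwise. For every v-GNE $u^*$,
\begin{multline}\label{eq:sweep}
\Ex\norm{a^+-u^*}^2\le\norm{a-u^*}^2+2^{-18}\eta^2\\
-2^{-13}r^2\,\mathbf 1\{a\text{ is bad}\}.
\end{multline}
If $a$ is good, then $\res(a^+)\le192\,\ell r2^{-n}$ with probability at least
$1-\eta^2/r^2$.
\end{lemma}
\begin{proof}
Take $r_0=256r$. By \eqref{eq:par}, $\sum_lT_l\tau_l^2\le2^{-18}\eta^2$. Add
\eqref{eq:fejer} over the blocks. If $a$ is bad, apply the second part of
Lemma~\ref{lem:prog} to the first block with $\varrho=r/13$. Since
$32\cdot13^2<2^{13}$, this proves \eqref{eq:sweep}.

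Now let $a$ be good. Denote the anchors by $a_0=a,\dots,a_n=a^+$. Put
$\beta_n=2^{-16}$, $\mu_l=\M_{\beta_l}(a_l)$ and $\bar\mu=\beta_0r$, so that
$\mu_0\le\bar\mu$. Suppose that $\mu_l\le2\bar\mu$. Lemma~\ref{lem:prox} gives
$w_l=\beta_l(a_l-y_l)\in\T(y_l)$ with
\[
\norm{w_l}\le\mu_l+2^{-l}\bar\mu/8\le3\bar\mu .
\]
Apply Lemma~\ref{lem:track} with $\varrho=3r2^{-l}$ and $\theta=1/(24n)$. Its
conclusion fails with conditional probability at most $\eta^2/(nr^2)$, because
$12\cdot24^4/9<2^{19}$. When it holds,
\begin{align*}
\mu_{l+1}&\le\norm{w_l}+2\beta_l\norm{a_{l+1}-y_l}\\
&\le\mu_l+\bar\mu\Big(\tfrac{2^{-l}}8+6\exp(-l-6)+6\sqrt{8\beta_l}+\tfrac1{4n}\Big).
\end{align*}
Each of the four terms in parentheses sums to at most $1/4$ over $l<n$. By
induction, $\mu_n\le2\bar\mu$ with probability at least $1-\eta^2/r^2$. Then
\eqref{eq:resM} gives $\gamma\res(a^+)\le6\bar\mu/\beta_n=6r2^{-n}$.
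\end{proof}

To count the work, note that $\sum_lT_l=\Theta(2^n)$,
$\sum_l4^lT_l^2=O(n^34^n)$ and $\sum_l2^lT_l^{3/2}=O(2^{3n/2})$. A sweep
therefore takes $\Theta(2^n)$ iterations, and
\begin{equation}\label{eq:cost}
\begin{aligned}
&O\big(2^n+n^84^n\sigma^2/(\ell\eta)^2\big)&&\text{samples},\\
&O\big(\Gamma2^n+n^{5/2}2^{3n/2}\Gamma G/(\ell\eta)\big)&&\text{aggregations}.
\end{aligned}
\end{equation}

\medskip\noindent\emph{Proof of Theorem~\ref{th:as}.}
The counts follow from \eqref{eq:cost} with $\eta=R/n$.

Consider the anchors of all blocks of all sweeps, in order. They satisfy
\eqref{eq:fejer} conditionally on the past, with summable errors; this does not
require $\chi>0$. By the supermartingale convergence theorem, their distance to
any fixed v-GNE converges almost surely. Using a countable dense set of v-GNE,
this holds almost surely for all v-GNE at once.

Inequality \eqref{eq:fejer} also shows that the expectations of the terms
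$\Sigma$ are summable. The last block of every sweep has $\beta=2^{-17}$. By
\eqref{eq:resZ}, its anchor satisfies
\[
\gamma^2\res(a)^2\le18\Delta_{T-1}+2\zeta_{T-1}.
\]
The right sides have summable expectations, so the residuals of these anchors
tend to zero almost surely. Hence the bounded sequence of all anchors has a
cluster point that is a v-GNE. Its distance to that point converges, so the
whole sequence, which contains the $u^{(n)}$, converges to it.

Let $\chi>0$ and fix $r\in(0,\chi/(512\ell)]$. Lemma~\ref{lem:sweep} applies to
all sweeps with $n\ge R/r$. By \eqref{eq:sweep}, the probabilities of a bad
start are summable. So are the failure probabilities $R^2/(n^2r^2)$. By the
Borel--Cantelli lemma,
\[
\limsup\nolimits_n2^n\res(u^{(n)})\le192\,\ell r\quad\text{almost surely.}
\]
The algorithm does not depend on $r$, so we may let $r\to0$ along a sequence.
\hfill$\blacksquare$

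\medskip\noindent\emph{Proof of Theorem~\ref{th:finite}.}
Start at any point of $\U$. Suppose first that $h>\eps$, so that $h\le\chi$. Set
\[
r=\frac h{512\ell},\qquad n=\Big\lceil\log_2\frac h\eps\Big\rceil,\qquad
\eta^2=\frac{r^2}8 .
\]
Run $J=\lceil2^{17}R^2/r^2\rceil$ consecutive sweeps with these parameters, and
return the output of one chosen uniformly at random. By \eqref{eq:sweep}, its
start is bad with probability at most
\[
2^{13}R^2/(Jr^2)+2^{-8}\le1/8 .
\]
A good start gives residual at most $192\,\ell r2^{-n}\le\eps$, except with
probability $1/8$. Multiplying the cost of a sweep by $J$ gives the stated
counts.

If $h=\eps$, the classical argument suffices. Run one block with $\beta=0$,
$\tau=\gamma\eps/9$ and $T=\lceil64R^2/(\gamma\eps)^2\rceil$. By
\eqref{eq:minty}, \eqref{eq:rec} and \eqref{eq:resZ},
\[
\frac{\gamma^2}T\sum_{k<T}\Ex\res(Z_k)^2\le\frac{8R^2}T+9\tau^2\le\frac{\gamma^2\eps^2}4 .
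\]
Return a uniformly chosen $Z_k$ and apply Markov's inequality. The block uses
$2TS$ samples and $Tt$ aggregations, as claimed. \hfill$\blacksquare$

\subsection{Proof of the lower bound}\label{sec:lower}
We construct operators on boxes, with a redundant coupling constraint. With one
agent per coordinate, every continuous operator is a pseudogradient: integrate
$F_i$ in $u_i$. The same applies to the sampled operators.

\emph{Step 1: the operator.} Let $p\ge2$ be an integer and $K=2^p$. Fix signs
$\kappa\in\{\pm1\}^K$. For $x\in[-2,2]^K$ put $z_j=(1-\kappa_jx_j)_+$. Let
$I_j$ be the integer interval that ends at $j$ and whose length is the largest
power of two dividing $j$. By binary expansion, each set $\{1,\dots,k\}$ with
$k<K$ is a disjoint union of at most $p$ intervals $I_j$ with $j\le k$
\cite{fenwick}. Let
\[
\delta_j(x)=\Big(\sum\nolimits_{i\in I_j}z_i^2\Big)^{1/2},
\]
which is the distance from $x$ to a convex set. For $x_0\in[0,\frac14]$ and
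$\theta\ge0$ define
\begin{gather*}
\omega_j(\theta)=\min\{1,(\theta-j+1)_+\},\\
H(x,\theta)=\sum\nolimits_{j=1}^K\omega_j(\theta)\delta_j(x)^p,\\
\Phi(x,x_0,\theta)=H(x,\theta)+x_0+\theta/(4K).
\end{gather*}
The function $\Phi$ is convex and continuously differentiable in $v=(x,x_0)$.
It increases in $\theta$ with slope at least $1/(4K)$. So $\Phi(v,\theta)=1$ has
a unique solution $\theta(v)>0$, which is Lipschitz in $v$. Put
$\phi(v)=\nabla_xH(x,\theta(v))$.

The field $(\phi(v),1)=\nabla_v\Phi(v,\theta)|_{\theta=\theta(v)}$ is
pseudomonotone. Indeed, suppose that $\inner{(\phi(v),1),v'-v}\ge0$. Convexity
gives $\Phi(v',\theta(v))\ge1$, so $\theta(v')\le\theta(v)$. Then
$\Phi(v,\theta(v'))\le1=\Phi(v',\theta(v'))$, and convexity gives
$\inner{(\phi(v'),1),v-v'}\le0$.

\emph{Step 2: the Lipschitz constant.} At $\theta=\theta(v)$ we have $H\le1$.
H\"older's inequality gives
\[
\sum\nolimits_j\omega_j\delta_j^{p-k}\le K^{k/p}=2^k\qquad(k=1,2).
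\]
The gradient of $\delta_j^p$ has norm $p\delta_j^{p-1}$ and local Lipschitz
modulus at most $p(p-1)\delta_j^{p-2}$. So $\norm\phi\le2p$, and $\nabla_xH$ has
local Lipschitz modulus at most $4p^2$ in $x$. For $j-1<\theta<j\le K$,
\[
\frac{\norm{\partial_\theta\nabla_xH}}{\partial_\theta\Phi}
=\frac{p\delta_j^{p-1}}{\delta_j^p+1/(4K)}\le p(4K)^{1/p}\le4p,
\]
and for $\theta>K$ the numerator is zero. Along any segment, almost everywhere,
either $\dot\theta=0$, or $\theta$ is not an integer and
$\dot\theta\,\partial_\theta\Phi=-\inner{\phi,\dot x}-\dot x_0$. Hence
\begin{equation}\label{eq:lip}
\norm{\dot\phi}\le12p^2\norm{\dot x}+4p|\dot x_0| .
\end{equation}

\emph{Step 3: a wrong sign.} Suppose that $\kappa_jx_j\le0$. Then
$\delta_j\ge1$, so $\theta(v)<j$. This has two consequences. First, $\phi(v)$ is
determined by $v$ and $\kappa_1,\dots,\kappa_j$. Second, $H\ge1/2$. Let
$k=\lceil\theta(v)\rceil$. For $i<k$ we have $\omega_i=1$, and hence
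$\delta_i\le1$. Since also $z_k\le3$, we get $\sum_{i\le k}z_i^2\le p+9$. The
function $H$ is homogeneous of degree $p$ in $(z_1,\dots,z_k)$. Euler's identity
and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:big}
\norm{\phi(v)}\ge\frac{p}{2\sqrt{p+9}}\ge\frac14 .
\end{equation}

\emph{Step 4: scaling.} Assume that $\ell R/h\ge12800$, so that
$h=\max\{\chi_0,\eps\}$. Let $p\ge2$ be the largest integer with
$1600p^22^{p/2}\le\ell R/h$. Put $\varrho=320p^2h/\ell$ and
\[
u=\big(\varrho x,\ \varrho\tfrac\eps hx_0\big),\qquad
F(u)=20\big(\eps\phi(v),\ h\big).
\]
Inner products of $F$ with displacements in $u$ are $20\eps\varrho$ times those
of $(\phi,1)$ with displacements in $v$. So $F$ is pseudomonotone. It is
$\ell$-Lipschitz by \eqref{eq:lip}, its margin is at least $\chi_0$, and the box
has diameter at most $5\varrho\sqrt K\le R$.

The step $-\gamma F$ changes $x_j$ only if $\kappa_jx_j<1$, and then increases
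$\kappa_jx_j$ by at most $1$. So these $K$ coordinates are not affected by the
projection. By \eqref{eq:big}, every point of the box with a wrong sign has
residual at least $5\eps$. By \eqref{eq:resU}, an output with residual at most
$\eps$ therefore identifies all of $\kappa$.

A sample multiplies the first $K$ coordinates of $F$ by $\xi/\pi$, where $\xi$
is Bernoulli with mean
\[
\pi=\frac{(40p\eps)^2}{\sigma^2+(40p\eps)^2}.
\]
This estimator is unbiased and has variance at most $\sigma^2$.

\emph{Step 5: counting samples.} Draw $\kappa$ uniformly. We give the algorithm
extra information, namely $\xi$ and a growing prefix
$\kappa_1,\dots,\kappa_k$. When $\xi=0$, the prefix is unchanged. When $\xi=1$
at a query $v$, we extend it up to the first $j>k$ with $\kappa_jx_j\le0$, or to
$K$ if there is none. By Step 3, the prefix determines the answer. The
unrevealed signs stay independent and uniform.

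Each sample lengthens the prefix by at most $2\pi$ in expectation. Its final
length $k$ thus satisfies $\Ex k\le2\pi Q$. The output has all signs right with
probability at most
\[
\Ex\,2^{k-K}\le\frac14+\frac{2\pi Q}{K-1}.
\]
Success with probability $3/4$ requires $Q\ge(K-1)/(4\pi)$. The theorem follows,
since $K$ is of order $(\ell R/h)^2/p^4$, $p=O(\log(\ell R/h))$ and
$1/\pi\ge(1+\sigma^2/\eps^2)/(40p)^2$.

It remains to treat $\ell R/h<12800$. Take the constant operator
$F=(-5\kappa\eps,\chi_0)$ on $[-\frac R4,\frac R4]\times[0,\frac R2]$, with one
uniform sign $\kappa$. Mask its first coordinate with
$\pi=25\eps^2/(\sigma^2+25\eps^2)$. As in Step 4, a successful output identifies
$\kappa$. This happens with probability at most $(1+\pi Q)/2$. Hence
$Q\ge1/(2\pi)$, which is the stated bound in this range.
\hfill$\blacksquare$

\section{Conclusion}
On a full-dimensional feasible set where the constraints bind, a Lipschitz
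pseudomonotone stochastic game can be solved with the same orders of iterations
and, up to logarithms, of samples as a monotone one. When noise dominates, the
price of dropping monotonicity is the factor $\ell^2R^2/h^2$ in the sample
complexity, and this factor is necessary up to logarithms. We have not shown
that the $\eps^{-3/2}$ aggregations are necessary, nor that the iteration count
has the optimal dependence on the margin when $\eps\ll\chi\ll\ell R$. It is also
open whether the inner dual loop can be removed.

\begin{thebibliography}{99}
\bibitem{yi} P.~Yi and L.~Pavel, ``An operator splitting approach for
distributed generalized Nash equilibria computation,'' \emph{Automatica},
vol.~102, 2019.
\bibitem{franci} B.~Franci and S.~Grammatico, ``A distributed forward-backward
algorithm for stochastic generalized Nash equilibrium seeking,'' \emph{IEEE
Trans. Autom. Control}, vol.~66, 2021.
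\bibitem{source} S.~Cui, B.~Franci, S.~Grammatico, U.~V. Shanbhag, and
M.~Staudigl, ``A relaxed-inertial forward-backward-forward algorithm for
stochastic generalized Nash equilibrium seeking,'' arXiv:2103.13115, 2021.
\bibitem{cui2} S.~Cui, U.~V. Shanbhag, M.~Staudigl, and P.~T. Vuong,
``Stochastic relaxed inertial forward-backward-forward splitting for monotone
inclusions in Hilbert spaces,'' arXiv:2107.10335, 2021.
\bibitem{kannan} A.~Kannan and U.~V. Shanbhag, ``Optimal stochastic
extragradient schemes for pseudomonotone stochastic variational inequality
problems and their variants,'' \emph{Comput. Optim. Appl.}, vol.~74, 2019.
\bibitem{diak} J.~Diakonikolas, ``Halpern iteration for near-optimal and
parameter-free monotone inclusion and strong solutions to variational
inequalities,'' in \emph{COLT}, 2020.
\bibitem{yoon} T.~Yoon and E.~K. Ryu, ``Accelerated algorithms for smooth
convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient
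norm,'' in \emph{ICML}, 2021.
\bibitem{chenluo} L.~Chen and L.~Luo, ``Near-optimal algorithms for making the
gradient small in stochastic minimax optimization,'' \emph{J. Mach. Learn.
Res.}, vol.~25, 2024.
\bibitem{alacaoglu} A.~Alacaoglu, ``How to make the gradient mapping small for
constrained stochastic min-max problems and beyond,'' arXiv:2609.08380, 2026.
\bibitem{ji} Y.~Ji, G.~Lan, and J.~Zhu, ``Computation of strong solutions to
stochastic variational inequalities,'' arXiv:2609.04188, 2026.
\bibitem{leekim} S.~Lee and D.~Kim, ``Accelerated algorithms for stochastic
monotone inclusions with fixed queries,'' arXiv:2609.35631, 2026.
\bibitem{dang} C.~D. Dang and G.~Lan, ``On the convergence properties of
non-Euclidean extragradient methods for variational inequalities with
generalized monotone operators,'' \emph{Comput. Optim. Appl.}, vol.~60, 2015.
\bibitem{iusem} A.~Iusem, A.~Jofr\'e, R.~I. Oliveira, and P.~Thompson,
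``Extragradient method with variance reduction for stochastic variational
inequalities,'' \emph{SIAM J. Optim.}, vol.~27, 2017.
\bibitem{bot} R.~I. Bo\c{t}, P.~Mertikopoulos, M.~Staudigl, and P.~T. Vuong,
``Minibatch forward-backward-forward methods for solving stochastic variational
inequalities,'' \emph{Stochastic Systems}, vol.~11, 2021.
\bibitem{kotsalis} G.~Kotsalis, G.~Lan, and T.~Li, ``Simple and optimal methods
for stochastic variational inequalities, I: operator extrapolation,''
\emph{SIAM J. Optim.}, vol.~32, 2022.
\bibitem{anag} I.~Anagnostides, G.~Farina, T.~Sandholm, and B.~H. Zhang, ``A
polynomial-time algorithm for variational inequalities under the Minty
condition,'' arXiv preprint, 2025.
\bibitem{ksc} S.~Karamardian, S.~Schaible, and J.-P. Crouzeix,
``Characterizations of generalized monotone maps,'' \emph{J. Optim. Theory
Appl.}, vol.~76, 1993.
\bibitem{tseng} P.~Tseng, ``A modified forward-backward splitting method for
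maximal monotone mappings,'' \emph{SIAM J. Control Optim.}, vol.~38, 2000.
\bibitem{solodov} M.~V. Solodov and B.~F. Svaiter, ``A hybrid approximate
extragradient-proximal point algorithm using the enlargement of a maximal
monotone operator,'' \emph{Set-Valued Anal.}, vol.~7, 1999.
\bibitem{halpern} B.~Halpern, ``Fixed points of nonexpanding maps,''
\emph{Bull. Amer. Math. Soc.}, vol.~73, 1967.
\bibitem{allenzhu} Z.~Allen-Zhu, ``How to make the gradients small
stochastically: even faster convex and nonconvex SGD,'' in \emph{NeurIPS}, 2018.
\bibitem{nesterov} Y.~Nesterov, ``Smooth minimization of non-smooth
functions,'' \emph{Math. Program.}, vol.~103, 2005.
\bibitem{tseng08} P.~Tseng, ``On accelerated proximal gradient methods for
convex-concave optimization,'' manuscript, 2008.
\bibitem{sliding} G.~Lan and Y.~Ouyang, ``Mirror-prox sliding methods for
solving a class of monotone variational inequalities,'' arXiv preprint, 2021.
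\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster,
N.~Srebro, and B.~Woodworth, ``Lower bounds for non-convex stochastic
optimization,'' \emph{Math. Program.}, vol.~199, 2023.
\bibitem{facchinei} F.~Facchinei and J.-S. Pang, \emph{Finite-Dimensional
Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{ouyang} Y.~Ouyang and Y.~Xu, ``Lower complexity bounds of first-order
methods for convex-concave bilinear saddle-point problems,'' \emph{Math.
Program.}, vol.~185, 2021.
\bibitem{fenwick} P.~M. Fenwick, ``A new data structure for cumulative
frequency tables,'' \emph{Software: Practice and Experience}, vol.~24, 1994.
\end{thebibliography}

\end{document}
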